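# EFFICIENCY OF PIVOTING RULES FOR DETECTING ALL LOCAL OPTIMA OF UNCORRELATED LANDSCAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which local search rule detects all $N$ local optima of a landscape with the fewest independent random restarts. The fitness values are independent with a common continuous law. The neighborhood graph on the search space $E$ is regular, its degree $d$ is at least of order $\ln|E|$ and at most polynomial in $\ln|E|$, and two points share $o(d)$ neighbors.

Steepest ascent then needs asymptotically $|E|\ln|E|$ restarts, as many as sampling without any search. First improvement with a random scanning order needs an explicit multiple of $N\ln^2N$. When $d/\ln|E|\to\infty$, as for the $k$-bit-flip neighborhoods with fixed $k\ge2$, the multiple is $1/\pi$. In that case we also find the optimal multiple among myopic rules, which evaluate $|E|^{o(1)}$ points per run and only $o(d/\ln|E|)$ neighbors of a point before moving to it. It is given by an integral of the digamma function and is about $0.286$. In particular, no myopic rule attains the order $N\ln N$ of equal basins.

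**Key words.** Local search, pivoting rule, attraction basin, coupon collector, random landscape

**AMS subject classifications.** 60C05, 60F10, 68W40, 90C59

## 1. Introduction

A common way to explore a combinatorial landscape is to run a local search from many random points. Garnier and Kallel [7] computed how many runs are needed to detect all $N$ local optima when the law of the basin sizes is given. The answer is about $N\ln N$ for equal basins, and of order $N^2$ for sizes uniformly distributed on the simplex. They worked with steepest ascent, and left open the comparison of its computation time with that of first improvement.

The basins, however, depend on the pivoting rule as well as on the landscape. Changing the rule keeps the optima in place and redistributes the runs among them. This raises the question studied here: *how far can the choice of the rule reduce the number of runs needed to detect every optimum, and can it be brought down to $N\ln N$?* We answer it for the uncorrelated landscape of Kauffman and Levin [8], the standard null model of a rugged landscape.

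Much is known about a typical run in this model. Its length and final fitness were analyzed in [4, 8, 10, 12], and related random models of hill climbing in [15]. The number of optima was studied in [1]. For steepest ascent basins and accessible paths we refer to [6, 13]. Exact basin statistics were recently obtained for a model without a neighborhood graph [5], and the coupon collector formula was applied to restarted hill climbing with equally likely peaks in [9].

The closest work is experimental. Ochoa, Verel and Tomassini [11] defined the basin sizes of first improvement as we do below. They observed on NK landscapes that these are close to the steepest ascent sizes, except that the smallest basins are larger. More rules are compared experimentally in [14]. The time to detect all optima is governed by these smallest basins, and hence by local configurations whose probability is a negative power of $|E|$. To our knowledge it has not been determined for first improvement, and the best rule has not been sought.

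We consider two problems.

- *Given rule* (Section 5). How many runs do steepest ascent and first improvement need?
- *Optimal rule* (Section 6). How many runs are needed by the best rule that does not inspect a point's surroundings before moving to it?

Section 2 gives the definitions and Section 3 states the results. Section 4 collects the probabilistic tools, and Section 7 discusses the scope of the results.

## 2. Notations and Definitions

The search space $E$ is the vertex set of a $d$-regular graph, and $\mathcal V(v)$ is the set of neighbors of $v$. Let $\kappa$ be the largest number of common neighbors of two distinct points, and put
$$L=\ln|E|,\qquad \lambda=d/L .$$
All limits are taken along a sequence of graphs with $|E|\to\infty$ such that
$$\lambda\to\lambda_\infty\in(0,\infty],\qquad d=L^{O(1)},\qquad \kappa=o(d). \tag{A}$$
We write "w.h.p." for "with probability tending to one".

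For example, flipping exactly $k$, or at most $k$, of $n$ bits satisfies (A) for fixed $k$, because $d\sim n^k/k!$ and $\kappa=O(n^{k-1})$. Here $\lambda_\infty=1/\ln2$ for $k=1$, and $\lambda_\infty=\infty$ for $k\ge2$.

The fitness values $f(v)$ are independent with a continuous distribution function $F$. The *level* of $v$ is $x_v=\lambda(1-F(f(v)))$. Levels are independent and uniform on $[0,\lambda]$, and **fitter points have smaller levels**. A point has on average $Lx$ neighbors of level at most $x$. We denote by $\mathcal O$ the set of local optima, and put $N=|\mathcal O|$.

**Definition 2.1.** A *rule* is a randomized procedure that starts at a uniform point of $E$ and evaluates it. At each step it evaluates some point of $E$, or moves to an evaluated and fitter neighbor of the current point, or stops. Its decisions may depend on the graph, on $F$, and on the whole history of the current run. Different runs are independent given $f$.

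The *basin size* $\alpha_v$ of $v\in\mathcal O$ is the probability, given $f$, that a run ends at $v$. As in [7], $\beta_0$ is the number of optima at which none of $M$ runs ends. The *detection time* of the rule is the smallest $M$ for which $\beta_0=0$.

The two classical rules stop only at local optima.

**Steepest Ascent (SA).** *Evaluate all neighbors and move to the fittest one if it improves on the current point.*

**First Improvement (FI).** *Scan the neighbors in a fresh uniformly random order and move to the first one that improves on the current point.*

**Definition 2.2.** Suppose $\lambda_\infty=\infty$. A rule is *myopic* if there are deterministic bounds $T=e^{o(L)}$ and $K=o(\lambda)$ such that every run evaluates at most $T$ points, and never moves to a point of which it has evaluated more than $K$ neighbors.

**Remarks.**

1. Without a restriction of this kind, a single run could read the entire landscape.
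2. A rule that makes at most $\ell$ moves, and evaluates only its starting point and neighbors of visited points, satisfies the bound $K=\ell\kappa+1$. For permutations of $n$ objects with the transposition neighborhood, $\kappa=3$ and $\lambda\sim n/(2\ln n)$. There every such rule with $\ell=o(n/\ln n)$ is myopic.
3. The definition constrains every run, and we do not claim that SA or FI satisfies it. These two rules are analyzed separately.

## 3. Summary of the results

Put $M_0=|E|L/\lambda$. We shall see that $N\ln^2N/M_0\to1$ in probability. For $\mu>0$ define
$$I(\mu)=\lim_{\lambda\to\lambda_\infty}\left\{\frac\mu\lambda-\lambda\ln\Big(1-\frac1\lambda\int_0^\lambda\big(1-e^{-\mu/y^2}\big)\,dy\Big)\right\}. \tag{1}$$
This function increases continuously and strictly from $0$ to $\infty$. Let $\mu_{FI}$ be the solution of $I(\mu)=1$. If $\lambda_\infty=\infty$, then
$$I(\mu)=\int_0^\infty(1-e^{-\mu/y^2})\,dy=\sqrt{\pi\mu},\qquad \mu_{FI}=1/\pi .$$

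**Theorem 3.1.** *Under (A), the following limits hold in probability.*

1. *The detection time of SA satisfies $M_{SA}/(|E|\ln|E|)\to1$.*
2. *The detection time of FI satisfies $M_{FI}/(N\ln^2N)\to\mu_{FI}$.*
3. *After $M\sim\mu M_0$ runs of FI, with $0<\mu<\mu_{FI}$, we have $\ln\beta_0/\ln N\to1-I(\mu)$.*

For the 1-bit-flip neighborhood, $M_{FI}\sim c\,n2^n$, where $c\approx0.094$ solves
$$e^{-c}\int_0^1e^{-c/u^2}du=\tfrac12 .$$
Since $M_{SA}\sim(\ln2)\,n2^n$, first improvement saves a factor of about $7.4$. When $\lambda_\infty=\infty$ it saves the unbounded factor $\pi d/\ln|E|$.

Let $\psi$ be the digamma function and $\gamma$ be Euler's constant. Define
$$\mu_*=\frac14\exp\left(-\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\ln\big(\gamma+\operatorname{Re}\psi(\frac32+i\omega)\big)}{\frac14+\omega^2}\,d\omega\right)\approx0.286 . \tag{2}$$

**Theorem 3.2.** *Assume (A) with $\lambda_\infty=\infty$, and let $\varepsilon>0$.*

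1. *The detection time of every myopic rule is w.h.p. at least $(\mu_*-\varepsilon)N\ln^2N$.*
2. *There is a myopic rule, with a number of moves bounded in terms of $\varepsilon$, whose detection time is w.h.p. at most $(\mu_*+\varepsilon)N\ln^2N$.*

Thus FI can be beaten, but its constant $1/\pi\approx0.318$ exceeds the myopic optimum by only about 11%. The decimals come from numerical evaluation of the formulas and are not used in the proofs.

*Informal explanation.* Some optima have no neighbor among the best $L/(2d)$ fraction of the space. A run can reach such an optimum only by the move with which it enters this top set, and it enters only once. The top set has about $NL/2$ points, and a myopic rule cannot tell which of them are isolated. Collecting these $NL/2$ coupons costs a second factor $L$.

## 4. Preliminary estimates

The detection time is controlled by the quantity
$$\Sigma_M=\sum_{v\in\mathcal O}e^{-M\alpha_v}.$$

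**Lemma 4.1.** *If $L\ge1$ and $M\ge2L^2$, then*
$$\tfrac12(\Sigma_M-1)\le\mathbb E[\beta_0\mid f]\le\Sigma_M,\qquad \operatorname{Var}(\beta_0\mid f)\le\mathbb E[\beta_0\mid f].$$

*Proof.* The conditional mean is $\sum_{v\in\mathcal O}(1-\alpha_v)^M\le\Sigma_M$. The terms with $M\alpha_v\ge L$ contribute at most $1$ to $\Sigma_M$. The others satisfy $(1-\alpha_v)^M\ge e^{-M\alpha_v-M\alpha_v^2}\ge\frac12e^{-M\alpha_v}$. The covariances are nonpositive because $1-\alpha_u-\alpha_v\le(1-\alpha_u)(1-\alpha_v)$. ∎

Hence $\beta_0=0$ w.h.p. if $\Sigma_M\to0$ in probability, and $\Sigma_M/3\le\beta_0\le2\Sigma_M$ w.h.p. if $\Sigma_M\to\infty$ in probability.

Put $R=\lceil\sqrt L\rceil$. By (A), a ball of radius $O(R)$ has $e^{o(L)}$ points.

**Lemma 4.2.** *Let $Y_v\in[0,1]$ depend only on the levels within distance $2R$ of $v$. If $\sum_v\mathbb EY_v\ge e^{cL}$ for a fixed $c>0$, then $\sum_vY_v/\sum_v\mathbb EY_v\to1$ in probability.*

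*Proof.* We have $\operatorname{Cov}(Y_u,Y_v)\le\mathbb EY_v$, and the covariance vanishes beyond distance $4R$. So the variance of the sum is at most $e^{o(L)}$ times its mean. ∎

Taking $Y_v=\mathbf 1\{v\in\mathcal O\}$, which has mean $1/(d+1)$, gives $N\sim|E|/d$ and $N\ln^2N\sim M_0$ in probability.

For $U\subset E$ define the discrepancy
$$\Delta(U)=\sup_{0\le x\le\lambda}\frac{\big|\#\{u\in U:x_u\le x\}-|U|x/\lambda\big|}{L\sqrt{1+x}} .$$
It is subadditive over disjoint unions. Given $\varepsilon>0$, call a point $w$ *regular* if $\Delta(\mathcal V(w))\le\varepsilon$. Irregular points cannot be excluded, but the next lemma shows that they are scattered.

**Lemma 4.3.** *Fix $\varepsilon>0$. There are constants $c>0$ and $J$ with the following properties for large $L$.*

1. *If $|U|\le d$, then $\mathbb P(\Delta(U)>\varepsilon/2)\le e^{-cL}$. If $|U|=o(d)$, this probability is at most $e^{-CL}$ for every fixed $C$.*
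2. *The event $\mathcal R$ that every ball of radius $R$ contains at most $J$ irregular points holds w.h.p.*

*Proof.* We use a consequence of Bennett's inequality [2, Chapter 2]. A sum of independent indicators with variance at most $s$ deviates from its mean by $t$ or more with probability at most $2\exp(-\frac t2\ln(1+t/s))$.

Let $|U|\le\theta d$ and $a=\sqrt{1+x}$. Apply this to the count in $\Delta(U)$, with $s=\theta La^2$ and $t=\varepsilon La/6$. Since $a\ln(1+b/a)\ge\ln(1+b)$ for $a\ge1$ and $b\ge0$, the probability is at most
$$2\exp\Big(-\frac{\varepsilon L}{12}\ln\big(1+\tfrac{\varepsilon}{6\theta}\big)\Big).$$
Take a union bound over $x=0,1/L,\dots,d/L$. Between consecutive values the count is monotone and its mean changes by at most $1$. This proves the first point.

Take an integer $J\ge2/c$ and distinct points $w_0,\dots,w_J$. Let $U_i$ be the part of $\mathcal V(w_i)$ that lies in some other $\mathcal V(w_j)$. Then $|U_i|\le J\kappa=o(d)$, and the sets $\mathcal V(w_i)\setminus U_i$ are disjoint. If all the $w_i$ are irregular, then either some $\Delta(U_i)$ exceeds $\varepsilon/2$, or all the independent variables $\Delta(\mathcal V(w_i)\setminus U_i)$ do. This has probability $O(e^{-2L})$. Only $e^{L+o(L)}$ such tuples lie in a ball of radius $R$. ∎

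## 5. The classical rules

### 5.1. Steepest ascent

*Proof of Theorem 3.1, point 1.* Fix $\eta\in(0,1)$. Every basin has size at least $1/|E|$, so $\Sigma_M\le e^{-\eta L}$ when $M\ge(1+\eta)|E|L$.

For the converse put $t=3\ln d/L$. Let $Y_v$ be the indicator that

- $t<x_v\le2t$;
- every neighbor of $v$ has level greater than $2t$;
- every neighbor of $v$ has a neighbor of level at most $t$ outside $\mathcal V(v)\cup\{v\}$.

If $Y_v=1$, then $v$ is an optimum to which no neighbor moves, so $\alpha_v=1/|E|$. The three conditions are independent, and
$$\mathbb EY_v\ge\frac t\lambda\Big(1-\frac{2t}\lambda\Big)^d\Big(1-d\big(1-\tfrac t\lambda\big)^{d-1-\kappa}\Big)=d^{-7+o(1)} .$$
By Lemma 4.2 there are w.h.p. $e^{L-o(L)}$ such optima. Hence $\Sigma_M\ge e^{\eta L-o(L)}$ when $M\le(1-\eta)|E|L$. ∎

### 5.2. The flow of first improvement

Let $D(u)$ be the number of neighbors fitter than $u$. From $u$, FI moves to each of them with probability $1/D(u)$. Let $V(w)$ be $|E|/\lambda$ times the probability, given $f$, that a run visits $w$. Then
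$$V=\frac1\lambda+PV,\qquad\text{where}\quad P\varphi(w)=\sum_{u\in\mathcal V(w),\ x_u>x_w}\frac{\varphi(u)}{D(u)} .$$
For an optimum $v$ this gives
$$M\alpha_v=\frac M{M_0}\Big(\frac L\lambda+\sum_{w\in\mathcal V(v)}\frac{LV(w)}{D(w)}\Big). \tag{3}$$

**Proposition 5.1.** *Let $0<\delta<\min(1,\lambda_\infty)$ and $\eta>0$. If $\varepsilon$ is small enough, then for large $L$, on the event $\mathcal R$, every regular point $w$ with $x_w\ge\delta$ satisfies*
$$\frac{LV(w)}{D(w)}\ge\frac{1-\eta}{x_w^2}.$$
*If moreover all points of level at least $\delta$ within distance $R$ of $w$ are regular, then*
$$\frac{LV(w)}{D(w)}\le\frac{1+\eta}{x_w^2}.$$

*Proof.* We restrict all functions to the points of level at least $\delta$, on which $P$ acts. Put $a(w)=x_w^{-1}$ and $b(w)=x_w^{-3/2}$. Write $P=P_0+P_1$, where $P_0$ keeps the terms in which both $w$ and $u$ are regular. The constants in $O(\varepsilon\,\cdot)$ depend only on $\delta$.

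*Step 1. Approximate solutions.* A regular point $w$ has $L(y+O(\varepsilon\sqrt y))$ neighbors of level at most $y$, for all $y\in[\delta,\lambda]$. In particular
$$D(w)=Lx_w\big(1+O(\varepsilon x_w^{-1/2})\big). \tag{4}$$
For $p=2$ and $p=5/2$, integration by parts gives
$$\frac1L\sum_{u\in\mathcal V(w),\ x_u>x_w}x_u^{-p}=\int_{x_w}^\lambda y^{-p}\,dy+O(\varepsilon x_w^{1/2-p}).$$
For large $L$ this remains true when the at most $J$ irregular neighbors are removed. Now apply (4) to each remaining $u$. For small $\varepsilon$ and some $C=C(\delta)$, we obtain at every regular point
$$|1/\lambda+P_0a-a|\le C\varepsilon b,\qquad P_0b\le\big(\tfrac23+O(\varepsilon)\big)b\le\tfrac34b .$$
The functions $a_\pm=a\pm4C\varepsilon b$ therefore satisfy, at regular points,
$$a_-\le1/\lambda+P_0a_-,\qquad a_+\ge1/\lambda+P_0a_+ . \tag{5}$$

*Step 2. Lower bound.* We have $V\ge1/\lambda+P_0V$. By (5) and induction in order of decreasing level, $V\ge a_-$ at every regular point.

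*Step 3. Long paths are negligible.* At every point, $P_0b\le\frac34b$ and $P_1b\le db$. Let $r\le R$. A path of $r$ steps with increasing levels has distinct points, of which at most $J$ are irregular. So in the expansion of $(P_0+P_1)^r$, every product with more than $2J$ factors $P_1$ vanishes. It follows that
$$P^rb\le C_L(3/4)^rb\quad(r\le R),\qquad C_L=(2d(R+1))^{2J}.$$
The factor $C_L$ is polynomially bounded in $L$. Since $V=\sum_{r\ge0}P^r(1/\lambda)$ and $1/\lambda\le\sqrt\lambda\,b$,
$$P^RV\le4C_L\sqrt\lambda\sum_{m\ge1}\big(C_L(3/4)^R\big)^m\,b=o(1)\,b .$$

*Step 4. Upper bound.* Under the additional hypothesis, $P$ and $P_0$ agree at all points within distance $R-1$ of $w$. At these points (5) gives $V-a_+\le P(V-a_+)$. Iterating $R$ times,
$$(V-a_+)(w)\le P^RV(w)=o(1)\,b(w).$$
Both assertions now follow from (4) and $b\le\delta^{-1/2}a$. ∎

### 5.3. Detection time of first improvement

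*Proof of Theorem 3.1, points 2 and 3.* Let $M\sim\mu M_0$. Take small $\delta,\eta$, choose $\varepsilon$ as in Proposition 5.1, and put $\mu_\pm=(1\pm2\eta)\mu$.

*Step 1. Upper bound on $\Sigma_M$.* On $\mathcal R$ a point has at most $J$ irregular neighbors. So by (3) every optimum satisfies
$$M\alpha_v\ge\frac M{|E|}+\mu_-\sum_{w\in\mathcal V(v)}\frac{\mathbf 1\{x_w\ge\delta\}}{x_w^2}-O(1).$$
The summands are independent. Therefore
$$\mathbb E[\Sigma_M\mathbf 1_{\mathcal R}]\le e^{L-M/|E|+O(1)}\Big(1-\frac1\lambda\int_\delta^\lambda(1-e^{-\mu_-/y^2})\,dy\Big)^d .$$
Recall that $M/|E|\sim\mu L/\lambda$ and $d=\lambda L$. Since $\delta$ and $\eta$ are arbitrarily small, (1) and Markov's inequality show that for every $\xi>0$, w.h.p.
$$\Sigma_M\le e^{(1-I(\mu)+\xi)L}.$$

*Step 2. Lower bound on $\Sigma_M$.* Suppose $I(\mu)<1$, and put
$$Y'_v=\mathbf 1\{x_v<\delta\}\prod_{w\in\mathcal V(v)}\mathbf 1\{x_w\ge\delta\}\,e^{-\mu_+/x_w^2}.$$
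Its mean is
$$\mathbb EY'_v=\frac\delta\lambda\Big(1-\frac\delta\lambda-\frac1\lambda\int_\delta^\lambda(1-e^{-\mu_+/y^2})\,dy\Big)^d=e^{-O(L)} . \tag{6}$$
Let $Y_v=Y'_v$ if all points other than $v$ within distance $R+1$ of $v$ are regular, and $Y_v=0$ otherwise. If $Y_v>0$, then $v$ is an optimum. On $\mathcal R$, the upper bound of Proposition 5.1 then applies to all its neighbors, so (3) gives
$$\Sigma_M\ge e^{-M/|E|}\sum_vY_v .$$

We claim that $\mathbb EY_v\sim\mathbb EY'_v$, uniformly in $v$. Let $\mathbb Q$ be the probability measure with density $Y'_v/\mathbb EY'_v\le e^{O(L)}$. For $u\ne v$, the set $U=\mathcal V(u)\cap(\mathcal V(v)\cup\{v\})$ has at most $\kappa+1$ points. Lemma 4.3 and the bound on the density give $\mathbb Q(\Delta(U)>\varepsilon/2)\le e^{-L}$. The levels in $\mathcal V(u)\setminus U$ have the same law under $\mathbb Q$ as under $\mathbb P$. Thus $u$ is irregular with $\mathbb Q$-probability at most $e^{-L}+e^{-cL}$. A union bound over $e^{o(L)}$ points proves the claim.

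Lemma 4.2 and (6), with $\delta$ and $\eta$ small, now show that for every $\xi>0$, w.h.p.
$$\Sigma_M\ge e^{(1-I(\mu)-\xi)L}.$$
Points 2 and 3 follow from the two steps and Lemma 4.1. ∎

## 6. The optimal rule

Throughout this section $\lambda\to\infty$. Both halves of Theorem 3.2 lead to the same variational problem, which we solve first.

### 6.1. A variational problem

Let $k$ be the continuous symmetric function on $[0,1]^2$ that vanishes on the diagonal and is given, for $r<s$, by
$$k(s,r)=(s-r)\Big(1+\ln\frac s{s-r}\Big)=s-\sum_{j\ge1}\frac{r^{j+1}s^{-j}}{j(j+1)} . \tag{7}$$
For a probability measure $\rho$ on $[0,1]$, put $\Phi(\rho)=\frac12\iint k\,d\rho\,d\rho$.

**Proposition 6.1.** $\sup_\rho\Phi(\rho)=\mu_*$.

The proof uses the spectral factorization method of the Szegő–Krein prediction problem [3].

*Proof.* Truncating the series (7) at $j=n$ defines $k_n$ and $\Phi_n$, with $|\Phi_n-\Phi|\le1/n$. Write $z=\frac12+i\omega$ and
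$$\nu(d\omega)=\frac{d\omega}{2\pi z(1-z)} .$$
This probability measure is the harmonic measure of the half-plane $\operatorname{Re}z>\frac12$ at the point $1$.

*Step 1. Fourier form.* The Fourier transform of $e^{-(j+1/2)|t|}$ gives, for $j\ge0$ and $r\le s$,
$$r^{j+1}s^{-j}=\int s^zr^{1-z}\frac{2j+1}{(j+z)(j+1-z)}\,\frac{d\omega}{2\pi}.$$
Hence $k_n(s,r)=s+r-\int s^zr^{1-z}A_n\,d\nu$, where
$$A_n(z)=1+\sum_{j=1}^n\frac{2j+1}{j(j+1)}\,\frac{z(1-z)}{(j+z)(j+1-z)} .$$
With $m(z)=\int s^z\rho(ds)$, we obtain
$$\Phi_n(\rho)=m(1)-\frac12\int|m|^2A_n\,d\nu . \tag{8}$$

*Step 2. Factorization.* As a function of $u=z(z-1)$, $A_n$ is rational of degree $n$ and equals $1$ at $u=0$. Its poles $j(j+1)$ are simple and have positive residues. So it has exactly one zero in each interval $(j(j-1),j(j+1))$, $1\le j\le n$, and no others. Write this zero as $\zeta_j(\zeta_j+1)$ with $j-1<\zeta_j<j$, and put
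$$m_n(z)=\prod_{j=1}^n\frac{\zeta_j(j+z)}{j(\zeta_j+z)} .$$
Comparing zeros, poles and values at $z=0$ gives
$$A_n(z)\,m_n(z)\,m_n(1-z)=m_n(1). \tag{9}$$
The $j$th factor of $m_n$ equals $\frac{\zeta_j}j+(1-\frac{\zeta_j}j)\frac{\zeta_j}{\zeta_j+z}$. This is the $z$th moment of a mixture of the point mass at $1$ and the density $\zeta_js^{\zeta_j-1}$ on $(0,1)$. Multiplying independent variables with these laws, we see that $m=m_n$ for some probability measure $\rho$.

*Step 3. Optimization.* For any $\rho$, the function $m/m_n$ is bounded and analytic on $\operatorname{Re}z\ge\frac12$. By (9), the Cauchy–Schwarz inequality and Poisson's formula,
$$\int|m|^2A_n\,d\nu=m_n(1)\int|m/m_n|^2\,d\nu\ge\frac{m(1)^2}{m_n(1)} .$$
So (8) gives $\Phi_n(\rho)\le m_n(1)/2$, with equality when $m=m_n$.

Poisson's formula for the bounded harmonic function $\ln|m_n|$, together with (9), gives $\int\ln A_n\,d\nu=-\ln m_n(1)$. Thus
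$$\max_\rho\Phi_n(\rho)=\tfrac12\exp\Big(-\int\ln A_n\,d\nu\Big).$$
On the line $\operatorname{Re}z=\frac12$, $A_n$ increases to
$$1+\sum_{j\ge1}\Big(\frac1j+\frac1{j+1}-\frac1{j+z}-\frac1{j+1-z}\Big)=2\big(\gamma+\operatorname{Re}\psi(\tfrac32+i\omega)\big).$$
Monotone convergence yields (2). ∎

### 6.2. Lower bound for all myopic rules

*Proof of Theorem 3.2, point 1.* Let $M\sim\mu M_0$ with $0<\mu<\mu_*$. Choose $\rho$ and $0<\sigma<\sigma'<1$ such that $\sigma^2\Phi(\rho)>\mu$. Let $S:[0,\infty)\to[0,1]$ be nonincreasing, vanish on $[\sigma,\infty)$, and map the uniform law on $(0,\sigma)$ to $\rho$. When $S(x)>0$ put
$$q(x,y)=\Big(1-\frac{S(y)}{S(x)}\Big)_+,\qquad Z(x)=\frac1\lambda\int_0^\lambda q(x,y)\,dy=1-\frac1\lambda\int_0^\sigma(1-q(x,y))\,dy .$$
Give each point the weight
$$W_v=S(x_v)\prod_{w\in\mathcal V(v)}\frac{q(x_v,x_w)}{Z(x_v)},$$
with $W_v=0$ if $S(x_v)=0$. Only optima have positive weight. Since $Z\ge1-\sigma/\lambda$, we have $W_v\le e^{\sigma L+o(L)}$. In particular $\Theta_v=e^{-\sigma'L}W_v\le1$ for large $L$.

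*Step 1. Entropy of the weights.* By independence, uniformly in $x$ with $S(x)>0$, and with $q=q(x,y)$,
$$\mathbb E[W_v\ln W_v\mid x_v=x]=S(x)\ln S(x)+S(x)L\Big(\int_0^\sigma(q\ln q+1-q)\,dy+o(1)\Big).$$
The first term is nonpositive. Also $S(x)\,q\,(1-\ln q)$ equals $k(S(x),S(y))$ if $S(y)<S(x)$, and vanishes otherwise. Integrating against $dx/\lambda$ gives
$$\mathbb E[W_v(\sigma'L-\ln W_v)]\ge\frac L\lambda\big(\sigma^2\Phi(\rho)-o(1)\big).$$
By Lemma 4.2, w.h.p.
$$\sum_v\Theta_v\ln(1/\Theta_v)\ge e^{-\sigma'L}M_0\big(\sigma^2\Phi(\rho)-o(1)\big). \tag{10}$$

*Step 2. The weight collected by a run.* Let $\alpha'_v$ be the probability, given $f$, that a run moves to $v$. Put
$$a_v=\min(M\alpha'_v,L),\qquad X=\frac1M\sum_va_vW_v .$$
We show that $\mathbb EX^p\le1+o(1)$ for every fixed integer $p\ge1$.

Write $a_v=t_vM\alpha'_v$ with $t_v\in[0,1]$. Take $p$ runs that are independent given $f$. Then
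$$X^p=\mathbb E\Big[\sum\prod_{i=1}^pt_{v_i}W_{v_i}\,\Big|\,f\Big],$$
where the sum is over all choices of one move $w_i\to v_i$ from each run. Let $U_i$ be the set of points evaluated by run $i$ before its chosen move. It contains $w_i$ and $v_i$. Call the choice *separated* if
$$\mathcal V(v_j)\cap(U_i\cup\mathcal V(v_i))=\emptyset\quad\text{for all }i\ne j .$$

Suppose this fails for a given pair $(i,j)$. Once the runs other than $j$ and their moves are fixed, $v_j$ is confined to a set of at most $d(T+d)=e^{o(L)}$ points. On averaging over run $j$, each such point $v$ contributes $a_vW_v/M\le e^{-(1-\sigma)L+o(L)}$. So the choices that are not separated contribute at most $o(1)X^{p-1}$, with a deterministic $o(1)$.

For separated choices we bound $t_{v_i}$ by $1$. Fix the rank of each chosen move within its run, and reveal the runs up to these moves. This determines whether the moves exist and are separated. The levels outside $\bigcup_iU_i$ remain independent and uniform.

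If the choice is separated, the sets $\mathcal V(v_i)\setminus U_i$ are disjoint and unrevealed, so their factors $q/Z$ are independent with mean $1$. Each $W_{v_i}$ has at most $K$ other factors $q/Z$, one of which belongs to $w_i$. As $q\le1$, the conditional expectation of $\prod_iW_{v_i}$ is at most
$$(1-\sigma/\lambda)^{-pK}\prod_iS(x_{v_i})\,q(x_{v_i},x_{w_i})=(1+o(1))\prod_i\big(S(x_{v_i})-S(x_{w_i})\big).$$
Along each run the increments of $S$ are nonnegative and add up to at most $1$. Summing over the ranks therefore gives
$$\mathbb EX^p\le1+o(1)+o(1)\,\mathbb EX^{p-1},$$
and the moment bound follows by induction. Since $p$ is arbitrary, $X\le1+\eta$ w.h.p. for every $\eta>0$.

*Step 3. Conclusion.* For $a,\Theta\ge0$, minimizing $e^{-a}+a\Theta$ over real $a$ shows that $e^{-a}\ge\Theta\ln(1/\Theta)-a\Theta$. Sum this over the optima and use (10) and Step 2. For small $\eta$, w.h.p.
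$$\sum_{v\in\mathcal O}e^{-a_v}\ge e^{-\sigma'L}M_0\big(\sigma^2\Phi(\rho)-(1+\eta)\mu-o(1)\big)=e^{(1-\sigma')L-o(L)} .$$
Since $\alpha_v\le\alpha'_v+1/|E|$, the left side is at most $1+e^{M/|E|}\Sigma_M$. Finally $M/|E|=O(L/\lambda)=o(L)$. So $\Sigma_M\to\infty$ in probability, and Lemma 4.1 completes the proof. ∎

### 6.3. Rules that approach the bound

Fix an integer $B\ge3$. Let $1\ge s_1\ge\dots\ge s_B\ge0$ maximize $\Psi=\sum_{i<j}k(s_i,s_j)$.

**Proposition 6.2.** *We have $1=s_1>\dots>s_B=0$. For $i<j$ put $q_{ij}=1-s_j/s_i$ and $g_{ij}=-\ln q_{ij}$, and let*
$$\chi_i=\sum_{j>i}q_{ij},\qquad\tau_i=\chi_i+\sum_{j>i}g_{ij}.$$
*Then*
$$\tau_j=\sum_{i<j}g_{ij}\quad(2\le j\le B),\qquad\tau_1=\sum_i\chi_i\le B^2\mu_* . \tag{11}$$

*Proof.* If several coordinates share a positive value, lowering the last of them by a small $t$ increases $\Psi$ by at least $t\ln(1/t)-O(t)$. If several coordinates vanish, raising the first of them to $t$ increases $\Psi$ by at least $t-O(t^2)$, by (7). So the coordinates are distinct. Homogeneity gives $s_1=1$. Since $k(s,r)$ is strictly decreasing in $r<s$, we have $s_B=0$.

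Differentiation gives $\partial\Psi/\partial s_j=\tau_j-\sum_{i<j}g_{ij}$. This vanishes for $1<j<B$ by maximality, and for $j=B$ because both terms are zero. Summing over all $j$ gives $\tau_1=\sum_i\chi_i$. Euler's identity for homogeneous functions gives $\Psi=\tau_1$. Finally $\Psi=B^2\Phi(\rho)$ for the uniform law $\rho$ on the $s_i$, so Proposition 6.1 applies. ∎

Put $h=1/(B-2)$ and $K=\sqrt{\lambda(1+\kappa/L)}$. For $1\le i\le B$, *band $i$* consists of the points with level in $((i-1)h,ih]$. Points of level greater than $Bh$ are called *ordinary*.

**Band Rule.** *Repeat the following steps.*

- *Choose a target band. From an ordinary point, choose band $i$ with probability $\chi_i/\tau_1$. From band $j$ with $1<j<B$, choose band $i<j$ with probability $g_{ij}/\tau_j$. In band $1$ or $B$, stop.*
- *Scan the neighbors in a fresh uniformly random order until one in the target band is found. Stop if there is none.*
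- *Stop if more than $K$ neighbors of the point found have been evaluated. Otherwise move to it.*

The probabilities sum to one by (11). The rule makes fewer than $B$ moves. It is myopic because $K/\lambda=\sqrt{1/\lambda+\kappa/d}\to0$. A run may stop before reaching an optimum. Completing it by any ascent could only increase the basin sizes.

*Proof of Theorem 3.2, point 2.* We show that $M=\lceil h^2\tau_1M_0\rceil$ runs suffice w.h.p. This is enough, because $h^2\tau_1\le(B/(B-2))^2\mu_*$ and $B$ is arbitrary.

Fix a small $\eta>0$. Choose the regularity parameter so small that a regular point has between $(1-\eta)hL$ and $(1+\eta)hL$ neighbors in each band. It then has $(1-o(1))d$ ordinary neighbors. We work on $\mathcal R$, where at most $J$ neighbors of any point are irregular. The sign $\gtrsim$ denotes an inequality up to a factor $1-O(\eta)$, for large $L$, with a constant depending only on $B$.

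*Step 1. The test against $K$ is harmless.* Run the rule without this test, and condition on an initial trajectory whose points are regular, except possibly the last. In each scan, the only point of the target band that is evaluated is the next point of the trajectory. Each neighbor outside that band is evaluated with probability at most $1/((1-\eta)hL)$.

Hence, for each point of the trajectory, the expected number of its neighbors evaluated before the move to it is $O(1+\kappa/L)=o(K)$. By Markov's inequality, the test multiplies the probability of each such trajectory by $1-o(1)$, uniformly. We count only these trajectories and ignore the test from now on.

*Step 2. Flow along an edge.* Let $w$ be regular and let $v\in\mathcal V(w)$ lie in band $i$. Let $G(w,v)$ be the expected number, given $f$, of the $M$ runs that move from $w$ to $v$ along such a trajectory. We claim that
$$G(w,v)\gtrsim\begin{cases}h\chi_i/\lambda&\text{if $w$ is ordinary,}\\ g_{ij}&\text{if $w$ lies in band $j>i$.}\end{cases} \tag{12}$$
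On average at least $h^2\tau_1L/\lambda$ runs start at $w$. If $w$ is ordinary, a proportion $\gtrsim\chi_i/(\tau_1hL)$ of them move to $v$. This gives the first case.

The second case is trivial for $j=B$, since $g_{iB}=0$. Let $j<B$ and assume it holds for all larger indices. The expected number of runs that enter $w$ through regular points is then
$$\gtrsim d\,\frac{h\chi_j}\lambda+\sum_{l>j}hL\,g_{jl}=hL\,\tau_j .$$
A proportion $\gtrsim g_{ij}/(\tau_jhL)$ of them move to $v$, which proves (12).

*Step 3. No optimum is missed.* An optimum $v$ in band $i$ has no neighbor in the bands $1,\dots,i-1$. By (12), for some $\theta=1-O(\eta)$ in $(0,1)$,
$$M\alpha_v\ge\theta\sum_{w\in\mathcal V(v)}\Big(\frac{h\chi_i}\lambda\mathbf 1\{w\text{ ordinary}\}+\sum_{j>i}g_{ij}\mathbf 1\{w\text{ in band }j\}\Big)-O(1).$$
The levels of the neighbors are independent, so
$$\mathbb E\big[e^{-M\alpha_v};\ \mathcal R,\ v\in\mathcal O,\ v\text{ in band }i\big]\le O(1)\,(1-p_i/\lambda)^d\le O(e^{-p_iL}),$$
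where
$$p_i=h(i-1)+h\sum_{j>i}(1-e^{-\theta g_{ij}})+(\lambda-Bh)(1-e^{-\theta h\chi_i/\lambda}).$$
By concavity $1-e^{-\theta g_{ij}}\ge\theta(1-q_{ij})$. Hence
$$p_i\ge\theta h\Big(i-1+\sum_{j>i}(1-q_{ij})+\chi_i\Big)-o(1)=\theta\,\frac{B-1}{B-2}-o(1).$$
For small $\eta$, the right side has a limit greater than $1$. Moreover, a point is an ordinary optimum with probability at most $e^{-BhL}$, and $Bh>1$. Summing over the $e^L$ points gives $\mathbb E[\Sigma_M\mathbf 1_{\mathcal R}]\to0$. Lemma 4.1 completes the proof. ∎

## 7. Discussion

On uncorrelated landscapes satisfying (A) with $\lambda_\infty=\infty$, the pivoting rule changes the order of magnitude of the detection time, and $N\ln^2N$ is the best order available to a myopic rule. For FI, Theorem 3.1 also gives the undetected proportion
$$\beta_0/N=\exp\big(-(1+o(1))\sqrt{\pi M/N}\big)$$
when $M\sim\mu M_0$ with $0<\mu<1/\pi$. The Gamma models used in [7] to estimate $N$ give instead a power of $M/N$, or an exponential for equal basins. Extrapolating such a fit to this range would therefore misjudge the number of missing optima.

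As in [7], efficiency is measured here by the number of independent runs. The results do not say that restarts are the cheapest way to list the optima of an uncorrelated landscape, since enumerating $E$ takes fewer evaluations. They are also asymptotic, and we give no rate of convergence.

Three cases are not covered: the optimal constant when $\lambda_\infty$ is finite, first improvement with a fixed scanning order, and correlated landscapes. In the last case, the experiments of [11] suggest that FI still enlarges the smallest basins.
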